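# Bandit Multi-Item Sequential Posted Pricing via Spanners of Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who posts prices usually has to learn them from sales, without ever seeing a valuation. For one item and buyers with regular distributions, Singla and Wang showed that $\widetilde O(\sqrt T)$ regret is achievable over $T$ days. We study sequential posted pricing with several items, where the optimal regret was unknown even for one buyer and two items.

We determine the optimal exponent for independent regular values with bounded densities. For any fixed number of buyers and items there is an algorithm with $T^{3/5+o(1)}$ regret, and $\Omega(T^{3/5})$ regret is necessary already for one unit-demand buyer and two items. We also obtain $T^{5/8+o(1)}$ regret for regular unit-demand buyers with no density bound, and the optimal exponent $2/3$ for correlated values chosen by a smoothed adversary. The main tool is a spanner theorem for sparse vectors. It shows that the $\sqrt{\text{dimension}}$ error amplification of misspecified linear bandits essentially disappears when each action has a bounded number of non-zero features.

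## 1 Introduction

In Sequential Posted Pricing (SPP), buyers visit a seller one at a time, see a price on each unsold item, and buy what they like best. The case for such mechanisms is strongest when there are several items. Optimal multi-item mechanisms may need lotteries, whereas item prices earn a constant fraction of the optimal revenue from unit-demand buyers with independent values [CHMS10, CMS15]. Good prices depend on the value distributions, so the seller has to learn them.

**Sample and Query Complexity.** Multi-item prices can be learned from polynomially many samples of the valuations [MR16, CD17]. When only purchase decisions are visible, $\widetilde O(\mathrm{poly}(m)/\epsilon^3)$ pricing queries give $\epsilon$-optimal prices for one unit-demand buyer and $m$ items [TW25]. These models do not charge for the revenue lost while learning.

**Bandit Learning.** In the bandit model the seller pays for every experiment and sees only the daily revenue. For one buyer and one item the optimal regret is $\widetilde\Theta(T^{2/3})$ [KL03]. Singla and Wang [SW24] extended this rate to $n$ independent buyers, and improved it to $\widetilde O(\mathrm{poly}(n)\sqrt T)$ for regular distributions. Their proof uses the fact that single-item prices can be optimized one at a time.

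With several items, the prices offered to a buyer interact. The best bounds we know of are $T^{3/4}$ for one unit-demand buyer, by exploring with [TW25] and then committing, and $T^{(D+1)/(D+2)}$ for $D$ prices and bounded densities, by discretization [BDV18]. We ask how much regularity helps with several items, and whether the exponent must grow with the size of the market.

### 1.1 Model and Results

There are $n$ buyers and $m$ items. Buyer $i$ has a value in $[0,1]$ for each item and a known downward-closed family $\mathcal F_i$ of feasible bundles. This covers unit-demand, $k$-demand, additive and matroid-constrained buyers. The buyers arrive in a fixed order. Each takes the feasible bundle of unsold items that maximizes total value minus total price.

The seller sets a price in $[0,1]$ for each buyer and item. Prices are *adaptive* if they may also depend on the set of unsold items, and *static* otherwise. Our results hold for both versions unless we say otherwise.

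We index the $nm$ values by $j$ and the prices by $s$, and write $j(s)$ for the value to which price $p_s$ applies. Value $v_j$ has density $f_j$ and survival function $q_j(x)=\Pr[v_j\ge x]$. It is *regular* if its support is an interval on which $x-q_j(x)/f_j(x)$ is non-decreasing.

**Bandit Multi-Item SPP.** On each of $T$ days the seller posts a price vector $p^{(t)}$, fresh values are drawn, and the seller sees the day's revenue. If $R(p)$ is the expected revenue of $p$, then
$$\text{Regret}:=T\cdot\max_p R(p)-\mathbb E\sum_{t\le T}R(p^{(t)}).$$

**Main Result 1** (Informal Theorems 3.1 and 5.1). *For independent regular values with bounded densities and any fixed $n$ and $m$, there is an algorithm with $T^{3/5+o(1)}$ regret. Every algorithm has $\Omega(T^{3/5})$ regret, already for one unit-demand buyer and two items.*

So the exponent rises from $1/2$ to $3/5$ at the second item, and further items or buyers do not raise it. Our next result relaxes the assumptions.

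**Main Result 2** (Informal Theorems 4.1 and 4.2). *For adaptive prices and unit-demand buyers with independent regular values, $T^{5/8+o(1)}$ regret is achievable with no bound on the densities. If an adversary chooses an arbitrary bounded joint density each day, $T^{2/3+o(1)}$ regret is achievable.*

The exponent $2/3$ is optimal, and an unrestricted adversary forces linear regret [SW24].

The results have two limitations. Without a density bound, we only place the exponent for regular buyers in $[3/5,5/8]$. Also, unlike those of [SW24], our constants grow extremely fast with $n$ and $m$, and we make no claim about running time.

**Conventions.** The density bound $L\ge1$ is known. We treat $n$, $m$, $L$ and an arbitrarily small $\gamma\in(0,1/100)$ as constants, take $T$ large, and ignore the rounding of parameters. The notation $\widetilde O$ hides powers of $\log T$. An object is *known* if the seller can determine it from past observations. Each confidence interval fails with probability at most $T^{-3}$. We argue on the event that none fails, which costs $O(1)$ regret.

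### 1.2 Techniques

**Linearizing the Revenue.** A pilot phase of $\widetilde O(\sqrt T)$ days traps each regular density between two known functions. We expand $R$ around the pilot estimate. All but a few terms can then be approximated to error $T^{-2/5}$ with about $T^{1/5}$ linear parameters. The exceptions are the terms $q_{j(s)}(p_s)$, which may have kinks at unknown places. We locate the relevant kinks with a three-point test of low regret. As with the half-concavity of [SW24], regularity ensures that nothing large hides between the tested points.

**Avoiding Error Amplification.** An approximate linear model is not enough in general. In dimension $N$, a model error $\delta$ can be amplified to about $\delta\sqrt N$ [DKWY20, LSW20], which would destroy our rate. However, each price vector in our model depends on only $O(1)$ parameters, and we show that this prevents the amplification.

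**Main Result 3** (Informal Theorem 2.2). *Fix $k$. Every polynomial-size set of $k$-sparse vectors in $[-1,1]^N$ has a subset of size $N^{1+o(1)}$ that expresses all of them, up to inverse-polynomial error, with coefficients of $\ell_1$-norm $N^{o(1)}$.*

For signed edge vectors of a graph this follows from graph spanners [ADD+93]. For dense vectors it is false [BMV23]. Our proof first regularizes the pattern of non-zero entries by an entropy argument. It then removes the features with a nested sequence of local projections.

### 1.3 Further Related Work

**Learning Several Prices.** Castiglioni, Lunghi and Marchesi obtain $\widetilde O(T^{3/4})$ regret when the reward is a known Lipschitz function times one multi-dimensional CDF [CLM26a], and $\widetilde O(T^{7/10})$ in two dimensions [CLM26b]. Brüstle et al. [BDFL26] show that profit maximization in bilateral trade has regret $\widetilde\Theta(T^{2/3})$ in general and $\widetilde\Theta(T^{3/5})$ for independent regular agents. In that last problem the trade probability is a product of two one-dimensional functions. Purchase probabilities have no such form when a buyer chooses among items.

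**Regular Distributions and Queries.** Regularity lowers the pricing query complexity of one buyer from $\epsilon^{-3}$ to $\epsilon^{-2}$ [LSTW23]. It does not help when two buyers must be offered the same price [CJLZ25].

**Spanners and Misspecification.** Spanners entered bandit learning in [AK04]. Dong and Yang [DY23] study misspecification with a sparse *parameter*, whereas our *features* are sparse. Our proofs adapt several known ideas:

- entropy-based regularization [Tao06];
- the link between small-set expansion and few large eigenvalues [ABS10];
- removal of high-leverage rows [CLM+15];
- leave-one-out sampling [Cla95];
- range trees [BM80], a version of which is used for CDFs in [CLM26a].

## 2 Learning with Sparse Features

In this section we show how to estimate a function with sparse features on an arbitrary set of actions, while playing only inside that set.

### 2.1 Sparse Functions

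**Definition 2.1.** A function $g$ on a set $A$ is *$(N,\delta)$-sparse* if
$$|g(a)-\langle\varphi_a,\theta\rangle|=O(\delta)\qquad\text{for all }a\in A,$$
where the vectors $\varphi_a\in[-1,1]^N$ are known and have $O(1)$ non-zero entries each, and $\theta$ is a possibly unknown vector with $\|\theta\|_\infty=O(T)$.

A known bounded function is $(1,0)$-sparse. Multiplying by a known bounded function preserves sparsity. So does adding $O(1)$ sparse functions, in which case the dimensions add.

We say that $B$ *covers* $a$ if there is $w\in\mathbb R^B$ with
$$T^{-\gamma}\|w\|_1+T^2\Big\|\varphi_a-\sum_{b\in B}w_b\varphi_b\Big\|_1\le1. \tag{1}$$

**Theorem 2.2.** *Fix $k$ and $\gamma$. Let $T$ be large, $N\le T$ and $M=\lceil NT^\gamma\rceil$. Let $(\varphi_a)_{a\in A}$ be a finite list of vectors in $[-1,1]^N$, each with at most $k$ non-zero entries.*

*(i) Fewer than $M$ members of the list are not covered by the other members.*

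*(ii) Some $B\subseteq A$ of size $O(M\log(2|A|))$ covers every $a\in A$.*

Before proving the theorem, we give the two lemmas through which we use it.

**Lemma 2.3.** *Suppose $R$ is $(N,\delta)$-sparse on a set $A$ of $T^{O(1)}$ price vectors, with $N\le T$ and $\delta\ge1/T$. Playing inside $A$ for $\widetilde O(NT^\gamma/\delta^2)$ days gives estimates of $R$ on all of $A$ with error $O(T^\gamma\delta)$.*

*Proof.* Take $B$ from Theorem 2.2(ii), and obtain an estimate $\hat R(b)$ with error $\delta$ for each $b\in B$. For $a\in A$, output $\sum_b w_b\hat R(b)$ with $w$ as in (1). The error is $O(\delta)(1+\|w\|_1)+T^{-2}\|\theta\|_\infty$. ∎

A *polyhedral family* $C(p)$ is defined by $O(1)$ linear inequalities whose normals are fixed and whose right-hand sides are known functions of $p$. The set of valuations that lead to a given allocation is an example.

**Lemma 2.4.** *Let $C(p)$ be a polyhedral family and $\nu$ a known measure of mass $\|\nu\|\le T$. Let $\mu$ be a signed measure with $|\mu|\le\nu$, and let $\delta\ge1/T$. Then $p\mapsto\mu(C(p))$ is $(O(1+T^\gamma\|\nu\|/\delta),\delta)$-sparse, with features that do not depend on $\mu$.*

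*Proof.* Let there be $J$ inequalities. Put $b=\lceil T^{\gamma/J}\rceil$, and choose a constant $\ell$ with $b^\ell>T^2$.

Given a set $X$ and a normal, sort $X$ along the normal. Break ties by a fresh uniform coordinate, appended to both measures. This identifies $(X,\nu)$ with the interval $[0,\nu(X))$, and each half-space with a prefix $[0,u)$, up to null sets.

Call a subinterval *standard* if it has the form $\delta b^t\cdot[ib,ib+i')$ for integers $0\le t<\ell$, $i\ge0$ and $1\le i'<b$. Writing $\lfloor u/\delta\rfloor$ in base $b$ splits the prefix into at most $\ell$ standard sets and a remainder of mass below $\delta$. Each standard set has mass at least $\delta$, and each point lies in at most $\ell b$ of them.

Apply this to the whole space with the first normal, then to each standard set with the second normal, and so on. The final standard sets have total mass at most $(\ell b)^J\|\nu\|$, so there are $O(T^\gamma\|\nu\|/\delta)$ of them. Each $C(p)$ is a disjoint union of at most $\ell^J$ final sets and a remainder of $\nu$-mass $O(\delta)$. Let $\varphi_p$ indicate these sets, and let $\theta$ list the $\mu$-measures of all final sets. ∎

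### 2.2 Spanners of Sparse Vectors: Proof of Theorem 2.2

We first derive (ii) from (i). If $a,b_1,\dots,b_t$ are i.i.d. from any distribution on $A$, then (i) and symmetry give
$$\Pr[\,b_1,\dots,b_t\text{ do not cover }a\,]\le M/(t+1). \tag{2}$$
Applying this to the uniform distribution on the uncovered elements shows that some $2M$ elements cover half of them. Repeating proves (ii).

For (i), suppose that each member of a set $\Omega$ of size $M\le T^2$ is not covered by the others. By LP duality, the minimum of the left side of (1) equals
$$\max\{\langle\varphi_a,\theta\rangle:\ \|\theta\|_\infty\le T^2,\ |\langle\varphi_b,\theta\rangle|\le T^{-\gamma}\text{ for }b\in B\}.$$
After scaling, each $a\in\Omega$ has a vector $\theta^a$ with $\|\theta^a\|_\infty\le T^2$ whose *witness* $g^a(b):=\langle\varphi_b,\theta^a\rangle$ satisfies
$$\|g^a-\mathbf 1_a\|_\infty\le T^{-\gamma}\quad\text{on }\Omega. \tag{3}$$

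Write $\varphi_b=\sum_{i\le k}y_i(b)\,\mathbf e_{x_i(b)}$, where the $\mathbf e_x$ are unit vectors. Let $X_i$ be the partition of $\Omega$ by the value of $x_i$. Each witness is a sum of $k$ functions of $\ell_2$-norm at most $T^3$, and the $i$-th is a multiple of $y_i$ on every block of $X_i$.

We will transform the witnesses until they are almost zero, while keeping them close to $\mathbf 1_a$. This is the desired contradiction.

#### Step 1: Regularizing the Partitions

Given partitions $Z_1,\dots,Z_k$ and a non-empty $S\subseteq[k]$, let $Z_S$ be the finest common coarsening of the $Z_i$ with $i\in S$. Let $H$ denote entropy under the uniform distribution on $\Omega$. Put $\kappa=\gamma2^{-k-3}$ and $\sigma=\kappa/k$. Choose refinements $Z_i$ of $X_i$ that minimize
$$\sum_iH(Z_i)-\kappa\sum_SH(Z_S). \tag{4}$$

**Claim 2.5.** *At least $M/4$ points lie in a block of size at least $T^{\gamma/3}$ in every $Z_S$.*

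*Proof.* Let $Z_i(a)$ be the block containing $a$. Comparing with the choice $Z_i=X_i$ gives
$$\mathbb E_a\sum_i\ln\frac{|X_i(a)|}{|Z_i(a)|}=\sum_i\big(H(Z_i)-H(X_i)\big)\le\kappa2^k\ln M\le\frac\gamma4\ln T.$$
By Markov's inequality, half of the points have $|Z_i(a)|\ge T^{-\gamma/2}|X_i(a)|$ for all $i$. At most $M/4$ points have $|X_i(a)|<M/(4kN)$ for some $i$. So $M/4$ points have $|Z_i(a)|\ge T^{\gamma/2}/(4k)$ for all $i$. Coarsening only enlarges blocks. ∎

**Claim 2.6.** *Let $B$ be a block of $Z_S$, and let $Y\subseteq B$ have $|Y|\le\rho|B|$ with $\rho<1$. Then $Y$ can be partitioned into sets $Y_i$, $i\in S$, such that $Y_i$ has density at most $e\rho^\sigma$ in every block of $Z_i$.*

*Proof.* Let $Y\neq\emptyset$. Split every $Z_i$ with $i\in S$ along $Y$. This also splits $Z_S$ along $Y$, and no $Z_{S'}$ becomes coarser. Minimality of (4) gives $\kappa H(\mathbf 1_Y\mid Z_S)\le\sum_{i\in S}H(\mathbf 1_Y\mid Z_i)$. The binary entropy of $x$ lies between $x\ln(1/x)$ and $x\ln(e/x)$, so
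$$\kappa|Y|\ln\frac1\rho\le\sum_{i\in S}\sum_{a\in Y}\ln\frac{e|Z_i(a)|}{|Y\cap Z_i(a)|}.$$
Hence $Y$ has positive density at most $e\rho^\sigma$ in some block of some $Z_i$ with $i\in S$. Move that part of $Y$ to $Y_i$, and repeat with the rest. No block is used twice. ∎

#### Step 2: Products of Local Projections Have Low Rank

Let $\mathsf A_S$ be the matrix that averages over the blocks of $Z_S$. A subspace of $\mathbb R^\Omega$ is *$S$-local of width $r$* if it is a direct sum of spaces of dimension at most $r$, one supported on each block of $Z_S$. Put $C=21/\sigma$.

**Lemma 2.7.** *Fix $\beta\in(0,1]$. Let $P,P'$ be orthogonal projections with $|P|\le T^\beta\mathsf A_S$ and $|P'|\le T^\beta\mathsf A_{S'}$ entrywise. For large $T$ we can write $PP'=W+W'$, where*

- *the range of $W$ is $(S\cup S')$-local of width $T^{C\sqrt\beta}$;*
- *the operator norm of $W'$ is at most $T^{-\beta}$;*
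- *the ranges of $W$ and $W'$ lie in the range of $P$.*

*Proof.* All the matrices preserve the blocks of $Z_{S\cup S'}$, so we work in one such block $B$. Put $t=\lceil\beta^{-1/2}\rceil$, $\rho=T^{-4/(\sigma t)}$ and $\lambda=k\sqrt{e\rho^\sigma}=O(T^{-2/t})$.

Let $|Y|\le\rho|B|$, and write $\mathbf 1_Y$ also for multiplication by the indicator of $Y$. Split $Y$ by Claim 2.6. If $i\in S$, Cauchy–Schwarz gives $\|\mathsf A_S\mathbf 1_{Y_i}\|\le\sqrt{e\rho^\sigma}$. If $i\in S'$, the same bound holds for $\|\mathbf 1_{Y_i}\mathsf A_{S'}\|$. Therefore $\|\mathsf A_S\mathbf 1_Y\mathsf A_{S'}\|\le\lambda$.

For a probability vector $u$ on $B$, take $Y$ to be the set where $\mathsf A_{S'}u>1/(\rho|B|)$. This gives
$$\|\mathsf A_S\mathsf A_{S'}u\|_2\le\lambda\|u\|_2+(\rho|B|)^{-1/2}.$$
We iterate, using $\lambda\le1/2$ and $\lambda^t\le M^{-1/2}$. Every column of $(\mathsf A_S\mathsf A_{S'})^t$ then has norm at most $3(\rho|B|)^{-1/2}$. By entrywise domination, $\|(PP')^t\|_F^2\le9T^{4t\beta}/\rho$.

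With $G=PP'$ we have $G^t=(GG^\top)^{t-1}G$. So the singular values of $G^t$ are the $(2t-1)$-th powers of those of $G$. It follows that at most $9T^{8t\beta}/\rho\le T^{C\sqrt\beta}$ singular values of $G$ exceed $T^{-\beta}$. Splitting the singular value decomposition at this threshold proves the lemma. ∎

#### Step 3: Projecting the Witnesses to Zero

List the non-empty subsets of $[k]$ as $S_1,\dots,S_K$, by non-decreasing size. Set $\beta_K=1$. For $j=K,\dots,1$, put
$$t_j=\lceil4/\beta_j\rceil,\qquad n_j=t_jt_{j+1}\cdots t_K,$$
and choose $\beta_{j-1}>0$ so small that $\alpha_j:=C\sqrt{\beta_{j-1}}$ satisfies
$$2\alpha_j\le\min\{\beta_j,\ \gamma/(4Kn_j)\}. \tag{5}$$
Both $\alpha_j$ and $\beta_j$ increase with $j$. None of these numbers depends on $T$. We will perform $O(1)$ operations, so each may worsen hidden constants.

We maintain a set of *live* points, initially those of Claim 2.5. All functions are set to zero outside it. We also maintain $S_j$-local spaces $V_j$ of width $O(T^{\alpha_j})$, and numbers $1/T\le\Lambda_1\le\dots\le\Lambda_K\le T^3$. The invariant is that, for every live $a$,
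$$g^a=g^a_0+\sum_{j=1}^Kg^a_j,\qquad g^a_j\in V_j,\qquad\|g^a_j\|_2=O(\Lambda_j),\qquad\|g_0^a\|_2=O(1/T). \tag{6}$$
Initially this holds with width $1$ and all $\Lambda_j=T^3$.

**Claim 2.8 (Flattening).** *We can delete $o(M)$ live points and change the spaces, keeping (6) and without increasing widths, so that the orthogonal projection $P_j$ onto $V_j$ satisfies $|P_j|\le T^{2\alpha_j}\mathsf A_{S_j}$ for every $j$.*

*Proof.* For each $j$ and each block $B$ of $Z_{S_j}$, let $U$ be a matrix whose $r=O(T^{\alpha_j})$ columns are an orthonormal basis of $V_j$ on $B$. Let $u_b$ be its rows, and put
$$\Sigma=T^{-8}I+\sum_{b\in B\text{ live}}u_bu_b^\top.$$
While some $j$, $B$ and live $b\in B$ satisfy $u_b^\top\Sigma^{-1}u_b>T^{2\alpha_j}/(2|B|)$, delete $b$.

This deletion multiplies $\det\Sigma$ by $1-u_b^\top\Sigma^{-1}u_b$. The determinant never increases, and it stays in $[T^{-8r},2^r]$. So the pair $(j,B)$ causes $O(|B|T^{-\alpha_j}\log T)$ deletions, and the total is $o(M)$.

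Now set the deleted rows of $U$ to zero. Let the new $V_j$ on $B$ be spanned by the left singular vectors with singular value at least $T^{-4}$. Projecting $g^a_j$ onto the new $V_j$ changes it by $O(T^{-4}\cdot T^3)$, and we move this difference into $g_0^a$. Finally,
$$P_j(b,b)\le2u_b^\top\Sigma^{-1}u_b\le T^{2\alpha_j}/|B|$$
for live $b$. Since $P_j$ is positive semidefinite, this bounds every entry in the block. ∎

The operation $\mathsf{Project}(j)$ flattens, and then replaces every $g^a$ by $(I-P_j)g^a$. Put $\Lambda_0=1/T$ and
$$\Gamma_j:=\max\Big\{1/T,\ \max_{l>j}T^{-\beta_l}\Lambda_l\Big\}.$$

**Claim 2.9.** *After $\mathsf{Project}(j)$, the invariant can be restored with $\|g_j^a\|_2=O(\max\{\Lambda_{j-1},\Gamma_j\})$ and with all other bounds unchanged.*

*Proof.* The old component $g_j^a$ vanishes. It remains to place the term $-P_jg_l^a$ for each $l\ne j$.

*Case 1: $l<j$.* The term lies in $V_j$ and has norm $O(\Lambda_{j-1})$.

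*Case 2: $l>j$ and $S_j\subset S_l$.* The space $P_jV_l$ is $S_l$-local. Add it to $V_l$, which at most doubles the width, and put the term there.

*Case 3: $l>j$ and $S_j\not\subset S_l$.* Then $S_j\cup S_l=S_{l'}$ for some $l'>l$. By (5), Lemma 2.7 applies to $P_jP_l$ with $\beta=\beta_l$. So $P_jg_l^a=Wg_l^a+W'g_l^a$. The second part lies in $V_j$ and has norm $O(T^{-\beta_l}\Lambda_l)=O(\Gamma_j)$. For the first part, add the range of $W$ to $V_{l'}$. This adds at most $T^{\alpha_{l+1}}\le T^{\alpha_{l'}}$ to the width, and the part has norm $O(\Lambda_l)=O(\Lambda_{l'})$. ∎

Let $\mathsf{Reduce}(0)$ do nothing. Let $\mathsf{Reduce}(j)$ run $t_j$ rounds, each consisting of $\mathsf{Reduce}(j-1)$ followed by $\mathsf{Project}(j)$. Call the non-decreasing bounds *admissible* if $\Lambda_j\ge\Gamma_j$ for all $j\ge1$. The initial bounds are admissible.

**Claim 2.10.** *If the bounds are admissible, then after $\mathsf{Reduce}(j)$ we may replace each of $\Lambda_1,\dots,\Lambda_j$ by $\Gamma_j$. The new bounds are admissible.*

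*Proof.* Replacing $\Lambda_1,\dots,\Lambda_j$ by any common value in $[\Gamma_j,\Lambda_j]$ preserves admissibility and does not change $\Gamma_j$.

We use induction on $j$. In one round, $\mathsf{Reduce}(j-1)$ lowers $\Lambda_1,\dots,\Lambda_{j-1}$ to $\Gamma_{j-1}=\max\{\Gamma_j,T^{-\beta_j}\Lambda_j\}$. By Claim 2.9, $\mathsf{Project}(j)$ then lowers $\Lambda_j$ to the same value. Since $T^{3-t_j\beta_j}\le1/T$, the common value after $t_j$ rounds is $\Gamma_j$. ∎

*Proof of Theorem 2.2(i).* Run $\mathsf{Reduce}(K)$. It calls $\mathsf{Project}(j)$ exactly $n_j$ times and deletes $o(M)$ points, so some point $a$ stays live. Since $\Gamma_K=1/T$, we end with $\|g^a\|_2=O(1/T)$.

On the other hand, the rows of $P_j$ have $\ell_1$-norm at most $T^{2\alpha_j}$. By Claim 2.5, its entries are at most $T^{2\alpha_j-\gamma/3}$ in absolute value. So $\mathsf{Project}(j)$ multiplies $\max\{\|g^a-\mathbf 1_a\|_\infty,T^{-\gamma/3}\}$ by at most $3T^{2\alpha_j}$. By (3) and (5), we end with $\|g^a-\mathbf 1_a\|_\infty=O(T^{\gamma/4-\gamma/3})$. Thus $g^a(a)=1-o(1)$, a contradiction. ∎

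## 3 $n$ Buyers and $m$ Items with Regular Distributions

**Theorem 3.1.** *Suppose the values are independent and regular, with densities at most $L$. For every $\gamma>0$ there is an algorithm with $O(T^{3/5+\gamma})$ regret.*

### 3.1 The Elimination Algorithm: Proof of Theorem 3.1

The algorithm keeps a shrinking set of nearly optimal price vectors. The following sub-routine gives a sparse model of the revenue on that set.

**Lemma 3.2.** *After a pilot phase of $\widetilde O(\sqrt T)$ days, the following holds. Let $\epsilon\in[T^{-2/5},m]$ and $\delta=\epsilon T^{-2\gamma}$, and let $A$ be a known finite set of $\epsilon$-optimal price vectors. At regret $\widetilde O(T^{1/5+\gamma}/\epsilon)$, the seller can construct features for which $R$ is $(\widetilde O(T^{1/5+4\gamma}),\delta)$-sparse on $A$.*

**Algorithm 1.**

1. Run the pilot phase. Let $A$ be the price grid of mesh $T^{-3}$, and set $\epsilon=m$.
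2. While $\epsilon\ge T^{-2/5}$:
   - construct features by Lemma 3.2;
   - estimate $R$ on $A$ within $\epsilon/10$ by Lemma 2.3;
   - delete each vector whose estimate is more than $\epsilon/5$ below the largest estimate;
   - halve $\epsilon$.
3. Play any member of $A$ on the remaining days.

The algorithm stops as soon as $T$ days have passed.

*Proof of Theorem 3.1.* Changing prices by $x$ changes some buyer's choice with probability $O(Lx)$. So the best grid point is $O(1/T)$-optimal. This point is never deleted. After an iteration, every survivor is within $2\epsilon/5$ of it and hence is $\epsilon/2$-optimal. Thus Lemma 3.2 applies in every iteration. The error in Lemma 2.3 is $O(T^\gamma\delta)\le\epsilon/10$, as required.

Each of the $O(\log T)$ iterations has regret
$$\widetilde O(T^{1/5+\gamma}/\epsilon)+\epsilon\cdot\widetilde O(T^{1/5+5\gamma}/\delta^2)=\widetilde O(T^{3/5+9\gamma}).$$
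The pilot phase and the last step cost $O(T^{3/5})$. Rescaling $\gamma$ finishes the proof. ∎

We prove Lemma 3.2 in three steps.

### 3.2 Step 1: Bracketing the Densities

Fix one value and drop its index. If its item is in none of its buyer's feasible bundles, the value is irrelevant. Otherwise the seller can observe $\mathbf 1[v\ge x]$ by pricing it at $x$ and setting all other prices to $1$.

We use regularity through the known fact that $1/q$ is convex where $q>0$ (see [Ewe13]). Indeed, the revenue curve $\mathcal R(u)=u\,q^{-1}(u)$ is concave. So the price $y\,\mathcal R(1/y)$ is a concave increasing function of $y=1/q$.

**Lemma 3.3 (Pilot).** *Let $h\in[T^{-1/8},1]$. In $\widetilde O(\sqrt T+h^{-5})$ days, the seller finds a point $x_0$, a partition of $[0,x_0]$ into $\widetilde O(1)$ intervals labelled tame or tiny, and a density $\hat f$ with survival function $\hat q$, such that:*

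*(a) We have $q(x_0),\hat q(x_0)\le3T^{-1/2}$. Tiny intervals have length at most $T^{-4}$. At all endpoints, $|q-\hat q|\le2h^2$.*

*(b) On a tame interval of length $\ell$, the function $q(y)-100y^2/\ell^2$ is concave.*

*(c) On the tame intervals, $|f-\hat f|\le\bar f$ and $|q-\hat q|\le\bar q$, for known functions with $\int\bar f=\widetilde O(h)$ and $\int\bar q=\widetilde O(h^2)$.*

*These statements need no density bound. If $f\le L$, then also:*

*(d) We have $\hat f\le L$, and $f,\hat f$ have total variation $O(\log T)$ on $[0,x_0]$.*

*Proof.* Put $\tau=T^{-1/2}$. With $\widetilde O(1/\tau)$ queries at a point, we get an estimate $\tilde q$ with $|\tilde q-q|\le(q+\tau)/10$. Starting from $[0,1]$, process an interval $[x,x+\ell]$ by the first rule that applies.

1. If $\tilde q(x)\le2\tau$, stop. Here $q(x)\le3\tau$, and in the other cases $q(x)\ge\tau$.
2. If $\tilde q(x+2\ell)\ge\tilde q(x)/4$, label it tame. Here $q(x+2\ell)\ge q(x)/11$.
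3. If $\ell\le T^{-4}$, label it tiny.
4. Otherwise, process its two halves. Here $q(x+2\ell)\le q(x)/2$.

Rule 4 applies to $O(\log T)$ intervals of each length, so $O(\log^2T)$ intervals are processed. Let $x_0$ be the smallest left endpoint at which rule 1 applied, or $1$ if there is none.

Cut each tame interval into $1/h$ equal cells. Estimate $q$ within $h^2$ at all endpoints of cells and intervals. Let $\hat f$ be any regular density on $[0,1]$, bounded by $L$ in case (d), for which all estimates have their stated accuracy. The true density is one candidate. This gives (a), and everything we deduce about $f$ from the estimates also holds for $\hat f$.

On a tame interval $[x,x+\ell]$, consider the convex function $\psi=q(x)/q$. It lies in $[1,11]$ up to $x+2\ell$, so $0\le\psi'\le10/\ell$ on the interval. Hence $f=q(x)\psi'/\psi^2\le10/\ell$, and for $y<y'$,
$$f(y')-f(y)\ge q(x)\psi'(y)\big(\psi(y')^{-2}-\psi(y)^{-2}\big)\ge-200(y'-y)/\ell^2. \tag{7}$$
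This proves (b).

Let $z_i$ be the mean of $\hat f$ on the $i$-th cell, with $z_0=0$ and $z_{1/h+1}=10/\ell$. The mean of $f$ on that cell is within $4h/\ell$ of $z_i$. By (7), on cell $i$ both densities lie in
$$[z_{i-1}-404h/\ell,\ z_{i+1}+404h/\ell].$$
Let $\bar f$ be the length of this bracket. Its integral over the tame interval telescopes to $O(h)$. On each cell, put $\bar q=2h^2+\int_{\text{cell}}\bar f$. Cells have length at most $h$, which proves (c).

For (d), we have $q\ge\tau/11$ on $[0,x_0]$. Since $f/q^2$ is non-decreasing, for $y<y'$,
$$f(y')\ge f(y)\,\frac{q(y')^2}{q(y)^2}\ge f(y)-2L\ln\frac{q(y)}{q(y')}.$$
So $f-2L\ln q$ is non-decreasing, which bounds the variation. ∎

**Removing the Tails.** In both $f$ and $\hat f$, spread the mass above $x_0$ uniformly over $[x_0,x_0+1]$. This changes every expected revenue by $O(T^{-1/2})=o(\delta)$, which is negligible below. We therefore keep the names $f,\hat f,q,\hat q,R$.

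Part (c) extends to the tail with $\bar f=\bar q=2h^2$. Since $q$ is now affine on $[x_0,1]$, we count this interval as tame. When $f\le L$, part (c) extends to tiny intervals with $\bar f=\bar q=L$, and part (d) holds on the whole line.

In the rest of this section, $h=T^{-1/10}$.

### 3.3 Step 2: Isolating the Kinks

**Lemma 3.4.** *There are functions $c_s(p)$ and known functions $\tilde c_s(p)$, with $|\tilde c_s|\le|c_s|=O(1)$, such that:*

*(a) The function $R(p)-\sum_s\tilde c_s(p)\,q_{j(s)}(p_s)$ is $(\widetilde O(T^{1/5+3\gamma}),\delta)$-sparse.*

*(b) For each $p$ and $s$, there is an affine function $\lambda$ with*
$$R(x,p_{-s})=c_s(p)\,q_{j(s)}(x)+\lambda(x)+\widetilde O\big((x-p_s)^2\big).$$

*Proof.* Fix $j$ and the other values $v_{-j}$. They determine which items are unsold when the buyer of $v_j$ arrives. If the corresponding item is unavailable to this buyer, the revenue does not depend on $v_j$. Otherwise let $p_s$ be its price. Let $B$ be the buyer's best bundle without the item, and let $B'$ be the other items in the best bundle with it. The item is bought when $v_j\ge p_s+u$, where $u$ is the utility of $B$ minus that of $B'$. So the revenue is
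$$r_0+(p_s+r_1)\,\mathbf 1[v_j\ge p_s+u]. \tag{8}$$

A *scenario* specifies the earlier purchases, the bundles $B$ and $B'$, and the later purchases under both alternatives. Up to null sets, the $O(1)$ scenarios partition the space of $v_{-j}$ into polyhedral families $C(p)$. In each scenario, $r_0$ and $r_1$ are known bounded functions of $p$. None of $C,r_0,r_1,u$ depends on $p_s$.

Call a scenario *sharp* if $B=B'$, so that $u=0$. In any other scenario, $u$ is affine in $v_{-j}$ and some value $v_l$ has coefficient $\pm1$. Define
$$c_s(p)=\sum(p_s+r_1)\Pr[v_{-j}\in C(p)],$$
where the sum is over sharp scenarios with price $s$. Define $\hat c_s$ in the same way under the pilot densities.

*Part (b).* By (8), a sharp scenario with price $s$ contributes $(x+r_1)\Pr[C]\,q_j(x)$ plus a constant. Since
$$(x-p_s)q_j(x)=(x-p_s)q_j(p_s)+O((x-p_s)^2),$$
these terms have the claimed form.

A non-sharp scenario with price $s$ contributes $(x+r_1)\int q_j(x+u)g(u)\,du$ plus a constant, for a sub-probability density $g\le L$. The derivative of the integral is Lipschitz, with constant at most $L$ times the variation of $f_j$. So this contribution is affine up to $\widetilde O((x-p_s)^2)$. The remaining scenarios do not depend on $x$.

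*Part (a).* Expand $\prod_jf_j=\prod_j\big(\hat f_j+(f_j-\hat f_j)\big)$. The term of order zero contributes a known function.

The terms of order at least two are dominated by a known measure of mass $\widetilde O(h^2)$. Apply Lemma 2.4 to each allocation. Their contribution is sparse with dimension $\widetilde O(1+T^\gamma h^2/\delta)=\widetilde O(T^{1/5+3\gamma})$.

For the first-order terms, put $\Delta_j=q_j-\hat q_j$. By (8), a scenario contributes
$$(p_s+r_1)\int_{C(p)}\Delta_j(p_s+u)\prod_{l\ne j}\hat f_l(v_l)\,dv_{-j}.$$
In a non-sharp scenario, choose $v_l$ with coefficient $\pm1$ in $u$. Replace the variable $v_l$ by $t=p_s+u$, and write $\hat f_l(v_l)=\int\mathbf 1[y\le v_l]\,d\hat f_l(y)$. The integral becomes the measure of a polyhedral family under
$$\Delta_j(t)\,dt\ \otimes\ d\hat f_l(y)\ \otimes\prod_{l'\ne j,l}\hat f_{l'}(v_{l'})\,dv_{l'}.$$
This signed measure does not depend on $p$. By Lemma 3.3(c,d), it is dominated by a known measure of mass $\widetilde O(h^2)$. So Lemma 2.4 applies as before.

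The sharp scenarios contribute $\sum_s\hat c_s(p)\Delta_{j(s)}(p_s)$. We have $|c_s-\hat c_s|\le h'$ for a known $h'=\widetilde O(h)$. Put
$$\tilde c_s=\operatorname{sign}(\hat c_s)\max\{|\hat c_s|-h',0\},$$
so that $|\tilde c_s|\le|c_s|$. The term $(\hat c_s-\tilde c_s)\Delta_j(p_s)$ is a known bounded multiple of $\int_{p_s}^\infty h'(f_j-\hat f_j)$. This is again covered by Lemma 2.4 with mass $\widetilde O(h^2)$. Finally, $\tilde c_s\Delta_j(p_s)$ differs from $\tilde c_sq_j(p_s)$ by a known function. ∎

### 3.4 Step 3: Locating the Kinks to Prove Lemma 3.2

By Lemma 3.4(a), it remains to make $\tilde c_s(p)q(p_s)$ sparse on $A$ for each $s$, where $q=q_{j(s)}$. Put $w=T^{-1/5-\gamma}$. Then $w^2\le\delta$ and $\widetilde O(w^2)=o(\epsilon)$.

**Algorithm 2.** Cut each tame interval into $1/w$ equal cells, and process each cell $I$ as follows.

1. If $|I|\le1/T$, or if no $p\in A$ has $p_s\in I$, keep $I$ without a test.
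2. Otherwise choose $p^I\in A$ with $p^I_s\in I$ to maximize $|\tilde c_s|$. Call the maximum $c_I$.
3. Form three vectors from $p^I$ by moving price $s$ to the two endpoints and the midpoint of $I$. Play these and $p^I$ in turn, keeping confidence intervals for their revenues.
4. As soon as one of the three is proved worse than $p^I$ by more than $10\epsilon$, *split* $I$ and process its halves.
5. If this has not happened once the confidence intervals have length $\epsilon$, *accept* $I$.

**Claim 3.5.** *Algorithm 2 processes $\widetilde O(1/w)$ cells and has regret $\widetilde O(1/(w\epsilon))$.*

*Proof.* If the worst of the four vectors is suboptimal by $g$, the test lasts $\widetilde O(\max\{g,\epsilon\}^{-2})$ days. So each test has regret $\widetilde O(1/\epsilon)$.

Let $3I$ be the concentric interval of three times the length. Suppose $I$ is split because of a test point $x$, and $3I\subseteq[0,1]$. The reflection $x'=2p^I_s-x$ lies in $3I$. Since $p^I$ is $\epsilon$-optimal,
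$$R(x,p^I_{-s})+R(x',p^I_{-s})-2R(p^I)\le-8\epsilon.$$
Lemma 3.4(b) gives $|q(x)+q(x')-2q(p_s^I)|=\Omega(\epsilon)$. Hence the variation of $f$ on $3I$ is $\Omega(\epsilon/|I|)$.

Split cells with length in $(\ell/2,\ell]$ have disjoint interiors, and their triples have bounded overlap. Only $O(1)$ of these triples leave $[0,1]$. By Lemma 3.3(d), the number of such cells is at most
$$\min\{2/\ell,\ \widetilde O(1+\ell/\epsilon)\}=\widetilde O(\epsilon^{-1/2}).$$
There are $O(\log T)$ length classes, and $\epsilon^{-1/2}\le1/w$. ∎

*Proof of Lemma 3.2.* On tiny intervals, and on cells of length at most $1/T$, the function $q$ is constant up to $O(1/T)$. One parameter for each suffices.

Now let $I$ be an accepted cell. Its three test revenues are within $O(\epsilon)$ of each other. By Lemma 3.4(b) and $c_I\le|c_s(p^I)|$, the second difference of $c_Iq$ at the test points is $O(\epsilon)$.

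By Lemma 3.3(b), $q$ is within $100w^2$ of a concave function $g_I$ on $I$. Let $\lambda_I$ be the chord of $g_I$, and put $r_I=c_I(g_I-\lambda_I)$. This function is concave, vanishes at the endpoints, and is $O(\epsilon)$ at the midpoint. It is therefore $O(\epsilon)$ throughout $I$. It is also $O(T)$-Lipschitz, because $|I|\ge1/T$. Concavity gives
$$|r_I'(y)|=O\big(\min\{T,\ \epsilon/\operatorname{dist}(y,\partial I)\}\big).$$
This is a known bound whose integral over $I$ is $\widetilde O(\epsilon)$.

Let $r$ equal $r_I$ on accepted cells and zero elsewhere. Then $r(x)=\int_0^xr'$, and $r'$ is dominated by a known measure of mass $\widetilde O(\epsilon/w)$. By Lemma 2.4, $r(p_s)$ is sparse with dimension
$$\widetilde O\big(T^\gamma\epsilon/(w\delta)\big)=\widetilde O(T^{1/5+4\gamma}).$$

For $p\in A$ with $p_s\in I$ we have, reading $0/0$ as $0$,
$$\tilde c_s(p)\,q(p_s)=\tilde c_s(p)\,\lambda_I(p_s)+\frac{\tilde c_s(p)}{c_I}\,r(p_s)+O(\delta).$$
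The first term uses two parameters per cell, namely the endpoint values of $\lambda_I$. The coefficient of $r(p_s)$ is known and at most $1$ in absolute value. Summing over $s$ and adding Lemma 3.4(a) proves the lemma. ∎

## 4 Unbounded Densities and Adversarial Valuations

### 4.1 Regular Distributions with No Density Bound

**Theorem 4.1.** *Consider adaptive prices and unit-demand buyers with independent regular values. For every $\gamma>0$ there is an algorithm with $O(T^{5/8+\gamma})$ regret, where the constant depends only on $n,m,\gamma$.*

*Proof.* Run the pilot phase with $h=T^{-1/8}$, which takes $\widetilde O(T^{5/8})$ days. Afterwards, to play $p$, draw independent uniform $\xi_j\in[0,T^{-2}]$ and post the prices $\min\{1,p_s+\xi_{j(s)}\}$. The buyers act as if they had values $v-\xi$ and faced prices $p$. The payments differ by $O(T^{-2})$.

*The optimum drops by $O(1/T)$.* We use backward induction on the buyers. Fix a buyer and the unsold set. Let $c_j\ge0$ be the loss in optimal future revenue, under $v$, from selling item $j$. Treat buying nothing as an item with value, price, cost and noise zero. Optimal prices may withhold every item with $p_j<c_j$, by pricing it at $1$. On the other items, put $p'_j=p_j-(p_j-c_j)/T$.

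Suppose the buyer picks $j$ under $(v,p)$ and $l$ under $(v-\xi,p')$. Adding the two preference inequalities gives
$$(p_l-c_l)/T\ge(p_j-c_j)/T-T^{-2}.$$
Hence $p'_l-c_l\ge p_j-c_j-2/T$, which completes the induction.

*The revenue is sparse.* The values $v-\xi$ have densities at most $T^2$, so the grid of Algorithm 1 loses $O(1/T)$. Convolve $f$, $\hat f$ and $\bar f$ with the law of $-\xi$.

A tiny interval $J$ contributes $T^2\int_{J\cap[y,y+T^{-2}]}(f-\hat f)$ to the difference of the convolved densities at $y$. In absolute value, this is at most $4h^2T^2$ when the window contains $J$. It is at most $T^2$ when they overlap partly, which happens for a set of $y$ of length at most $2T^{-4}$.

So each new density differs from a known one by at most a known function of integral $\widetilde O(h)$. The same then holds for the joint density. By Lemma 2.4, the revenue is $(\widetilde O(1+T^\gamma h/\delta),\delta)$-sparse.

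Run the loop of Algorithm 1 with these features and $\delta=\epsilon T^{-2\gamma}$, stopping at $\epsilon=T^{-3/8}$. Each iteration costs $\widetilde O(T^{5/8+8\gamma})$, and the remaining days cost $O(T^{5/8})$. Rescale $\gamma$. ∎

### 4.2 Correlated Values and a Smoothed Adversary

Now an adversary who sees the past chooses, on each day $t$, any joint density at most $L$ on $[0,1]^{nm}$. Let $R_t$ be the resulting expected revenue.

**Theorem 4.2.** *For every $\gamma>0$ there is an algorithm such that, for every $p$,*
$$\mathbb E\sum_t\big(R_t(p)-R_t(p^{(t)})\big)=O(T^{2/3+\gamma}).$$

*Proof.* Let $A$ be the grid of Algorithm 1, which loses $O(1)$ in total. Put $\delta=T^{-1/3}$. Apply Lemma 2.4 with $\nu$ equal to $L$ times Lebesgue measure on the cube. All the $R_t$ are then $(N,\delta)$-sparse with the same features, where $N=O(T^{1/3+\gamma})$. Take $M$ and $B$ from Theorem 2.2, and put $U=\lceil M/\delta\rceil$.

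We run exponential weights on $A$ with rate $\eta=T^{-2/3-4\gamma}$. On day $t$, draw $b_1,\dots,b_U$ independently from the current distribution $\pi_t$. These samples and the members of $B$ are the *slots*. With probability $\delta$, play a uniform slot of $B$. Otherwise play $b_i$ with probability proportional to $1/i$. In the latter case the played vector has law $\pi_t$.

For $a\in A$, let $\iota(a)$ be the first $i\ge1$ such that $b_1,\dots,b_i$ cover $a$, and take the coefficients $w$ from (1). If there is no such $i$, use $B$ and put $\iota(a)=U$. By (2), the expectation of $\iota(a)$ over the samples and $a\sim\pi_t$ is $\widetilde O(M)$. Define
$$\hat R_t(a)=\frac{w_{\text{played slot}}\cdot\text{observed revenue}}{\Pr[\text{played slot}]}.$$

Each slot used by $a$ is played with probability at least $1/\widetilde O(\iota(a))$. Given the samples, $\hat R_t(a)$ thus has bias $O(T^\gamma\delta)$ and second moment $\widetilde O(T^{2\gamma}\iota(a))$. Its magnitude is $\widetilde O(T^\gamma U)\le1/\eta$. So the standard inequality for exponential weights applies:
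$$\sum_t\big(\hat R_t(a)-\langle\pi_t,\hat R_t\rangle\big)\le\frac{\ln|A|}\eta+\eta\sum_t\langle\pi_t,\hat R_t^2\rangle.$$
Taking expectations bounds the regret by
$$\widetilde O\big(1/\eta+\eta T^{1+2\gamma}M+T^{1+\gamma}\delta\big)=\widetilde O(T^{2/3+4\gamma}).$$
Rescale $\gamma$. ∎

## 5 $\Omega(T^{3/5})$ Regret Lower Bound for Two Regular Items

With one item, an interval of optimal prices forces a constant virtual value, which leaves no room for a regular perturbation. We show that a second item allows an interval of optimal prices on which the virtual value is strictly increasing. We then hide a bump in this interval, in the manner of [KL03].

**Theorem 5.1.** *There is a constant $L$ for which the following holds. For one unit-demand buyer with two independent regular values of density at most $L$, every algorithm has worst-case regret $\Omega(T^{3/5})$. This holds even if the seller sees which item is bought.*

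*Proof.* Let $v_2$ be uniform on $[0,1]$. Let $v_1$ have density $f$ and survival function $q$, with support $[0,5\eta/2]$ for a small constant $\eta$. At prices $(x,y)$, the two items are bought with probabilities
$$yq(x)+\int_0^{1-y}q(x+u)\,du\qquad\text{and}\qquad\int_0^{1-y}\big(1-q(x+u)\big)\,du. \tag{9}$$

**A Curve of Optimal Prices.** Put $Q(x)=\int_x^\infty q$ and $z=xq-Q$. If $y>1-3\eta$, the revenue is at most $6\eta$, which is suboptimal. Otherwise (9) gives $R(x,y)=y(1+z)-y^2+xQ$. This is maximized at $y=(1+z)/2$, with value
$$\Psi(x)=(1+z)^2/4+xQ.$$
Since $z'=2q-xf$, on the support we have
$$\Psi'=\frac{(1+z)q}{2}\Big(\mathcal E-\frac{xf}{q}\Big),\qquad\text{where }\mathcal E:=2-\frac{2z}{(1+z)q}.$$
As $|z|\le3\eta q$, we have $\mathcal E=2+O(\eta)$. We define $q$ from right to left.

- On $[2\eta,5\eta/2]$, let $q$ fall linearly from $1/8$ to $0$. Here $xf/q\ge4$.
- On $[\eta,2\eta]$, solve the smooth system $q'=-\mathcal Eq/x$, $Q'=-q$ backwards. Since $\mathcal E=2+O(\eta)$, the solution exists on the whole interval and $q(\eta)=1/2+O(\eta)$.
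- On $[0,\eta]$, let $q$ fall linearly from $1$ to $q(\eta)$. Here $xf/q\le1+O(\eta)$.

So $\Psi$ increases up to $\eta$, equals the optimal revenue $R^*$ on $[\eta,2\eta]$, and is non-increasing afterwards.

The virtual value $x-q/f$ increases on the linear pieces and jumps up at both junctions. On $[\eta,2\eta]$ it equals $x(1-1/\mathcal E)$. There $z,z'=O(\eta)$ and $xq'=O(1)$, so $x\mathcal E'=O(\eta)$. The virtual value therefore has derivative $1/2+O(\eta)$ on this interval. We now fix $\eta$, and let constants depend on it.

**Hiding a Bump.** Cut $[\eta,2\eta]$ into $K$ intervals $I_i=[x_i,x_i+w]$, where $w=\eta/K$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$ with $\chi(1/2)=1$. Put
$$q_i(x)=q(x)+\zeta w^2\chi\big((x-x_i)/w\big).$$
This changes $q$, $q'$ and $q''$ by $O(\zeta)$. For a small constant $\zeta$, the density stays positive and bounded. The derivative $2-q_iq_i''/(q_i')^2$ of the virtual value also stays positive. So each $q_i$ is regular.

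By (9), the revenue changes by $xy\,(q_i-q)(x)+O(w^3)$. For small $w$, the optimum under $q_i$ is thus $R^*+\Omega(w^2)$, and every day with $x\notin I_i$ has regret $\Omega(w^2)$.

**Information.** Reveal whether $v_2\ge y$ in addition to the purchase, so that there are four outcomes. On $I_i$, both $q_i$ and $1-q_i$ are at least $1/8$.

The two outcomes with $v_2<y$ contribute $O(w^4)\mathbf 1[x\in I_i]$ to the $\chi^2$-divergence between $q$ and $q_i$. For the other two, let $\lambda\le w$ be the length of $I_i\cap[x,x+1-y]$. Each has probability at least $\lambda/8$ and changes by at most $w^2\lambda$. So they contribute $O(w^5)$.

Let $T_i$ be the number of days with $x\in I_i$. Under $q$, some $i$ has $\mathbb E T_i\le T/K$. By the chain rule, the KL divergence between the histories under $q$ and $q_i$ is
$$O(w^4T/K+w^5T)=O(w^5T).$$
This is at most $1/8$ when $K$ is a large constant times $T^{1/5}$. Pinsker's inequality then gives $\mathbb E T_i\le T/K+T/4\le T/2$ under $q_i$. The regret is $\Omega(Tw^2)=\Omega(T^{3/5})$. ∎

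The same argument shows that the exponent in Theorem 4.2 is optimal, as in [KL03]. For one item, take $q(x)=1/(4x)$ on $[1/2,3/4]$, extended linearly to $q(0)=1$ and $q(1)=0$. Bumps of width $w$ and height $\zeta w$ keep the density in $[0,2]$. The divergence is $O(w^3T)$, which gives $\Omega(T^{2/3})$ regret.

## References

- [ABS10] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.
- [ADD+93] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 1993.
- [AK04] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC 2004.
- [BDFL26] J. Brüstle, S. Di Gregorio, F. Fusco, S. Leonardi. Regret bounds for profit maximization in bilateral trade: learning the best posted-price mechanism. arXiv:2611.08173.
- [BDV18] M.-F. Balcan, T. Dick, E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. FOCS 2018.
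- [BM80] J. Bentley, H. Maurer. Efficient worst-case data structures for range searching. *Acta Informatica*, 1980.
- [BMV23] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175.
- [CD17] Y. Cai, C. Daskalakis. Learning multi-item auctions with (or without) samples. FOCS 2017.
- [CHMS10] S. Chawla, J. Hartline, D. Malec, B. Sivan. Multi-parameter mechanism design and sequential posted pricing. STOC 2010.
- [CJLZ25] H. Chen, Y. Jin, P. Lu, C. Zhang. The query complexity of uniform pricing. Preprint, 2025.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
- [CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.
- [CLM26a] M. Castiglioni, A. Lunghi, A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.
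- [CLM26b] M. Castiglioni, A. Lunghi, A. Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258.
- [CMS15] S. Chawla, D. Malec, B. Sivan. The power of randomness in Bayesian optimal mechanism design. *Games and Economic Behavior*, 2015.
- [DKWY20] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR 2020.
- [DY23] J. Dong, L. Yang. Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998.
- [Ewe13] C. Ewerhart. Regular type distributions in mechanism design and $\rho$-concavity. *Economic Theory*, 2013.
- [KL03] R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS 2003.
- [LSTW23] R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Pricing query complexity of revenue maximization. SODA 2023.
- [LSW20] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.
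- [MR16] J. Morgenstern, T. Roughgarden. Learning simple auctions. COLT 2016.
- [SW24] S. Singla, Y. Wang. Bandit sequential posted pricing via half-concavity. EC 2024; arXiv:2312.12794.
- [Tao06] T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 2006.
- [TW25] Y. Teng, Y. Wang. Learning optimal posted prices for a unit-demand buyer. EC 2025.
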